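# The Exact Cost of Mixture Reuse: Tight Bounds for Data Mixing Under Evolving Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture reuse updates the training mix of a language model by freezing the ratios of unchanged domains and recomputing the rest. Chen et al. (2026) bound its performance gap to first order, assuming strong convexity and a mutual feasibility condition on the repetition caps. We remove both assumptions and obtain sharp bounds in the same log-linear model. When added domains take weight $\tau$ in the new optimum, the worst-case gap in log loss is exactly $\Lambda\tau+\psi(\omega\tau)$. Here $\Lambda$ measures how tightly the old caps bind, $\omega$ measures how differently the domains affect the tasks, and $\psi(s)\le s^2/8$ is explicit. Under the earlier assumptions the linear term disappears. We also determine the order of the gap after arbitrarily many updates. Finally, we show that storing one number per domain removes the linear term for every type of update. The resulting method is exactly minimax optimal: with $m$ old domains and one new domain it uses two proxy runs, and no deterministic method with the same information improves its guarantee using $m-3$ runs.

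## 1 Introduction

The datasets used to train a language model (LM) change during its development, and each change calls for a new mix. Olmix (Chen et al., 2026) lowers the cost of this step through *mixture reuse*, which merges the unchanged domains into one virtual domain with frozen internal ratios. Its main theorem bounds the resulting loss linearly in the *reuse gap*, the distance between the frozen ratios and the optimal ones. A second theorem bounds the reuse gap linearly in the weight of newly added domains.

These theorems leave out cases that occur in practice. They treat a single update. They restrict how repetition caps may bind, although the reported mixes do reach their caps. The second theorem also needs strong convexity in the frozen ratios, which is impossible once there are more than $n+1$ frozen domains and $n$ tasks. The final Olmix domain set has 64 domains and 52 tasks. We address two problems.

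**P1: The performance gap problem (§3).** *How much can mixture reuse lose?*

1. We bound the gap for arbitrary frozen ratios, without strong convexity or mutual feasibility (Theorem 1). The bound implies the main theorem of Chen et al. It is quadratic in the reuse gap unless the two mixes disagree at an active constraint.
2. When the old mix was optimal, we bound the gap for all four update operators (Theorem 2). For added domains this is the exact worst case. Under the assumptions of Chen et al., it improves their rate $O(\tau)$ to $\omega^2\tau^2/8$.
3. Over arbitrarily many updates, the worst-case gap has order $\tau$ with caps and $\tau^2/(1-\tau)$ without them (Theorem 3).

**P2: The optimal reuse problem (§4).** *Can another method of similar cost lose less?*

1. We introduce PricedReuse, which stores one price per domain and repairs the ratios before freezing them. Its gap is at most $\psi(\omega\tau)$ for any caps and any sequence of updates (Theorem 4).
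2. This is the exact minimax gap of deterministic methods until the run budget nearly reaches that of full recomputation. Randomization does not help asymptotically with $o(m/\log m)$ runs. Deterministic methods without prices cannot avoid a linear loss (Theorem 5).

## 2 Related Work

**Mixture reuse.** The log-linear law is due to Ye et al. (2025). The reuse mechanism, the update operators and the bounds that we improve are due to Chen et al. (2026). OP-Mix (Hu et al., 2026) applies the same freezing to continual training. Its analysis compares against the best mix within the frozen family, so it concerns a different error. We know of no later improvement of the Olmix bounds.

**Aggregation in optimization.** Freezing ratios is an instance of fixed-weight variable aggregation. Zipkin (1980) bounds its error for linear programs using dual prices, and Huberman (1983) treats convex programs. Our first-order terms follow that idea. Locally quadratic losses are familiar from perturbation analysis (Bonnans and Shapiro, 2000). Our bounds are global, have exact constants, and need no growth condition. The repair step of PricedReuse is a standard majorization step, taken in total variation distance.

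**Tools.** The function $\psi$ is the logarithm of the ratio of Specht (1960), and $\psi(s)\le s^2/8$ is the estimate behind the lemma of Hoeffding (1963). Lemma 2 extends these to a difference of two remainders. It uses a two-point reduction of the kind used in differential privacy (Kairouz et al., 2015). Our deterministic lower bounds use the null-space adversary of information-based complexity (Traub et al., 1988). The randomized one adapts the divergence argument of Arias-Castro et al. (2013).

## 3 The Performance Gap Problem

### 3.1 Problem Setup

**Domains and mixes.** There are $n$ tasks. Domain $j$ has a *column* $a_j\in\mathbb R^n$ and a repetition *cap* $u_j>0$. A mix $q$ is a probability vector over the current domains. It is *feasible* if $q_j\le u_j$ for all $j$. We extend mixes by zero to absent domains and write $\mathrm{TV}(q,q')=\frac12\|q-q'\|_1$.

**Assumptions.** As in Chen et al., the log-linear law is exact and optimization problems are solved exactly. With $z(q)=\sum_jq_ja_j$, the loss on task $i$ is $c_i+\exp(z_i(q))$. Unaffected domains keep their columns and caps. Revised domains and the pieces of partitioned domains count as new.

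**Performance gap.** Let $F$ be the average task loss, and let $\bar F=F-\frac1n\sum_ic_i$. Define
$$L(z)=\log\Big(\frac1n\sum_ie^{z_i}\Big),\qquad \pi(z)=\nabla L(z).$$
The *task weights* $\pi(z)$ form a probability vector. We abbreviate $L(z(q))$ to $L(q)$ and $\pi(z(q))$ to $\pi(q)$.

An update turns the domain set $\mathcal D$ into $\mathcal D'$. Fix any optimal feasible mix $q^\star$ on $\mathcal D'$. The *gap* of $q$ is $G(q)=L(q)-L(q^\star)$. It determines the gap studied by Chen et al., since
$$F(q)-F(q^\star)=\bar F(q^\star)\,\big(e^{G(q)}-1\big).$$

**Mixture reuse.** Split $\mathcal D'=\mathcal D_{\rm fix}\cup\mathcal D_{\rm comp}$, where $\mathcal D_{\rm fix}$ consists of unaffected domains. Let $\tilde p$ be a probability vector on $\mathcal D_{\rm fix}$. Mixture reuse returns a best feasible mix $\hat q$ among those that equal $\rho\tilde p$ on $\mathcal D_{\rm fix}$ for some $\rho\ge0$. We assume such a mix exists. The split is arbitrary, so both full and partial reuse are covered. The caps force
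$$\rho\le\bar\rho:=\min_{j:\,\tilde p_j>0}u_j/\tilde p_j .$$

**Definitions.** Write $q^\star=\rho^\star p^\star$ on $\mathcal D_{\rm fix}$, with $p^\star$ a probability vector (take $p^\star=\tilde p$ if $\rho^\star=0$). Let $q^\circ$ equal $\rho^\star\tilde p$ on $\mathcal D_{\rm fix}$ and $q^\star$ on $\mathcal D_{\rm comp}$. With $\operatorname{osc}(v)=\max_iv_i-\min_iv_i$, put
$$\Delta=\|\tilde p-p^\star\|_2,\qquad V=z(q^\circ)-z(q^\star),\qquad b=\operatorname{osc}(V).$$
Thus $\Delta$ is the reuse gap, and $b$ is its counterpart in task space. Let $B$ bound $\|a_j-a_{j'}\|_\infty$ over all domains that occur. Finally, for $s,b\ge0$ and $\theta\in[0,1]$, define
$$\phi_\theta(s)=\log(1-\theta+\theta e^s)-\theta s,\qquad \Psi(s,b)=\max_{\theta}\big[\phi_\theta(s)-\phi_\theta((s-b)_+)\big],\qquad \psi(s)=\Psi(s,s).$$
We also use $\phi_\theta$ at negative arguments. Lemma 1 shows that
$$\Psi(s,b)\le\min\Big\{\psi(s),\frac{sb}4\Big\},\qquad \psi(s)=\log\frac{e^s-1}{s}+\frac{s}{e^s-1}-1\le\frac{s^2}8 .$$

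**The previous bound.** Let $\alpha_{\rm fix},\alpha_{\rm comp}\in\mathbb R^n$ list the Euclidean row norms of the two blocks of columns. Let $a_{\max}=\|\alpha_{\rm fix}\|_\infty$ and $\kappa=\|(1+\alpha_{\rm fix}+\alpha_{\rm comp})\odot\alpha_{\rm fix}\|_2$. The formal version of Theorem 1 of Chen et al. states
$$F(\hat q)-F(q^\star)\le\bar F(q^\star)\,e^{a_{\max}\Delta}\Big(\|\alpha_{\rm fix}\|_2+\frac{\bar F(\hat q)}{\mu}\|\alpha_{\rm fix}+\alpha_{\rm comp}\|_2\,\kappa\Big)\Delta. \tag{1}$$
It assumes $\mu$-strong convexity of the collapsed objective and mutual feasibility. One half of mutual feasibility is the condition $\rho^\star\le\bar\rho$.

### 3.2 Performance Characterization

Our first result allows any frozen ratios and any caps. Proofs for this section are in Appendix A.

**Theorem 1 (Performance gap bound).** *For every reference point $\zeta\in\mathbb R^n$,*
$$G(\hat q)\le\langle\pi(\zeta),V\rangle+\Psi\big(\operatorname{osc}(z(q^\circ)-\zeta),\,b\big)+B(\rho^\star-\bar\rho)_+ .$$

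Different reference points give different guarantees.

**Corollary 1.** *Suppose $\rho^\star\le\bar\rho$, and let $P=\langle\pi(q^\star),V\rangle$.*

*(a) $G(\hat q)\le a_{\max}\Delta$.*

*(b) $G(\hat q)\le P+\psi(b)$. For every $P\ge0$ and $b>0$, some instance attains equality.*

*(c) If $q^\circ_j=q^\star_j$ for every $j\in\mathcal D_{\rm fix}$ with $q_j^\star\in\{0,u_j\}$, then $G(\hat q)\le b^2/8\le a_{\max}^2\Delta^2/2$.*

Since $e^x-1\le xe^x$, part (a) implies (1) with the entire term in $\kappa/\mu$ deleted. Part (c) improves the exponent of $\Delta$ from one to two.

The last term of Theorem 1 replaces mutual feasibility, and it is needed. Appendix A.2 gives instances with $V=0$, with $\Delta$ arbitrarily small, and with $G(\hat q)=B(\rho^\star-\bar\rho)=B/2$.

### 3.3 Reusing an Optimal Mix

Now let $p$ be optimal on $\mathcal D$, with $p=\rho_0\tilde p$ on $\mathcal D_{\rm fix}$ and $\rho_0>0$. The *price* of a domain is $g_j=\langle\pi(p),a_j\rangle$. Let $\nu=\max_{j:\,p_j>0}g_j$. Define three quantities.

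- The *affected weight* is $\tau=\max\{1-\rho_0,\,1-\rho^\star\}$.
- The *spread* is $\omega=\max\{\operatorname{osc}(a_j-a_{j'}):p_j>0,\ j'\in\mathcal D'\}$. It ignores differences in quality that affect all tasks equally.
- The *scarcity* is $\Lambda=\sum_{j\in\mathcal D_{\rm fix}}\tilde p_j(\nu-g_j)\ge0$. It vanishes if no frozen domain is at its cap in $p$.

**Theorem 2 (Exact worst case).** *After any update,*
$$G(\hat q)\le\Lambda(\rho_0-\rho^\star)+\Psi(\omega\tau,b)+B(\rho^\star-\bar\rho)_+ .$$
*If domains are only added and $\mathcal D_{\rm fix}=\mathcal D$, then $\tau=1-\rho^\star$ and*
$$G(\hat q)\le\Lambda\tau+\Psi(\omega\tau,b)\le\Lambda\tau+\min\Big\{\frac{\omega^2\tau^2}8,\ \frac{\omega\tau b}4\Big\}. \tag{2}$$
*The term $\Lambda\tau$ may be omitted if $p^\star$ is feasible on $\mathcal D$. For all $\tau\in(0,\frac12)$, $\Lambda\ge0$, $\omega>0$ and $b\in(0,\omega\tau]$, some two-task instance with these parameters attains the first inequality of (2).*

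Feasibility of $p^\star$ on $\mathcal D$ is among the assumptions of Theorem 2 of Chen et al. Their two theorems together give a gap of $O(\tau)$, with a constant involving two strong convexity parameters. In the same setting, (2) gives $\psi(\omega\tau)\le\omega^2\tau^2/8$.

The linear term has a simple cause. Making room for new data scales down the valuable domains that were at their caps, although only the marginal domains should shrink.

### 3.4 Sequences of Updates

Let $q^0=p$ be optimal on $\mathcal D^0$. For $t=1,\dots,T$, let $q^t$ be obtained on $\mathcal D^t$ by reusing the ratios of $q^{t-1}$. The *core* $\mathcal C$ is the set of domains frozen at every step. Let $q^\star$ be optimal on $\mathcal D^T$. Let $\Omega$ be the largest value of $\operatorname{osc}(a_j-a_{j'})$ over all domains that occur.

**Theorem 3 (Many updates).** *Let $\tau\in(0,1)$. Suppose that $q^0,\dots,q^T$ and $q^\star$ each put weight at least $1-\tau$ on $\mathcal C$.*

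*(a) $G(q^T)\le2B\tau$.*

*(b) If all caps are at least $1$, then $G(q^T)\le\dfrac58\cdot\dfrac{\Omega^2\tau^2}{1-\tau}$.*

*(c) For every $\Omega\in(0,1]$ and $\tau\in(0,1)$, some sequence of additions and removals satisfies the hypotheses of (b) and has $G(q^T)\ge\dfrac1{540}\cdot\dfrac{\Omega^2\tau^2}{1-\tau}$.*

Neither upper bound depends on $T$. Part (c) shows that errors can accumulate without limit as the weight of the core tends to zero. For $\tau<\frac12$, Theorem 5(c) shows that (a) is tight within a factor of four.

## 4 The Optimal Reuse Problem

### 4.1 PricedReuse

The losses above arise because a mix does not record which of its domains should shrink first. Prices do record this, and they are a by-product of solving the original problem. PricedReuse keeps the last fully optimized mix $p$ as an anchor and measures all prices with the task weights $\pi(p)$.

A *run* at a mix $q$ returns the $n$ task losses. The constants $c_i$ are known from the original fit, so a run reveals $z(q)$. As in the unconstrained swarms of Chen et al., runs need not respect the caps.

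> **Algorithm 1: PricedReuse**
>
> **Input:** anchor $p$, task weights $\pi(p)$, stored prices on the unaffected domains $\mathcal D_{\rm fix}$, new domains $\mathcal D_{\rm comp}$, caps, and an upper bound $\omega$ on the spread.
>
> 1. For each $j\in\mathcal D_{\rm comp}$, obtain $a_j$ from one run and store $g_j=\langle\pi(p),a_j\rangle$.
> 2. Find a feasible mix $\check q$ on $\mathcal D'$ that minimizes $\langle g,q\rangle+\psi\big(\omega\,\mathrm{TV}(q,p)\big)$.
> 3. Apply mixture reuse with the ratios of $\check q$ on $\mathcal D_{\rm fix}$, and return the result. If $\check q$ vanishes on $\mathcal D_{\rm fix}$, optimize over $\mathcal D_{\rm comp}$ alone.

Step 2 is a convex problem and needs no runs. Step 3 needs one run for the virtual domain. The total is $|\mathcal D_{\rm comp}|+1$ runs, one for each coordinate of the ordinary collapsed problem. Proofs for this section are in Appendix B.

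**Theorem 4 (Quadratic gap with arbitrary caps).** *Consider any sequence of updates of any types since $p$ was computed, ending in a domain set with a feasible mix. Let $\mathcal C$ be the set of original domains that were never affected, and let*
$$\tau=\max\{1-p(\mathcal C),\,1-q^\star(\mathcal C)\}.$$
*The output of PricedReuse is feasible and has gap at most $\psi(\omega\tau)\le\omega^2\tau^2/8$.*

The bound involves neither $\Lambda$, nor $B$, nor the number of updates, nor the intermediate mixes.

### 4.2 Lower Bounds

Let $\mathcal I(m,\omega,\tau)$ be the class of instances with $m$ old domains, an optimal old mix $p$, one added domain, spread at most $\omega$, and affected weight at most $\tau$.

A *$K$-run method* is given $p$, $z(p)$, the constants $c_i$, the caps, $\omega$ and $\tau$. A method *with prices* is also given $g$. It makes at most $K$ adaptively chosen runs and returns a feasible mix. This includes partial reuse with any rule that selects the recomputed domains from this information.

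**Theorem 5 (Minimax gap).** *Let $\tau\in(0,\frac12)$, $\omega>0$ and $m\ge5$.*

*(a) For $2\le K\le m-3$, the smallest worst-case gap over $\mathcal I(m,\omega,\tau)$ of a deterministic $K$-run method with prices is exactly $\psi(\omega\tau)$. PricedReuse attains it. For $K\ge m$, the smallest worst-case gap is $0$.*

*(b) For $K\ge1$, every randomized $K$-run method with prices has worst-case expected gap at least*
$$\psi(\omega\tau)-\frac{4\omega}{1-2\tau}\sqrt{\frac{K\log(m-1)}{m-1}} .$$

*(c) Let $B>0$ and $K\le(1-2\tau)m-2$. Every deterministic $K$-run method without prices has gap at least $B\tau/2$ on some instance in $\mathcal I(m,0,\tau)$ whose columns differ by at most $B$.*

In the worst case, then, recomputing a moderate number of old domains gains nothing once prices are used. On the instances of part (c), two runs with prices give gap zero.

## 5 Discussion

We have replaced the first-order analysis of mixture reuse by sharp bounds that hold with arbitrary caps. The linear loss of reusing an optimal mix comes from the caps. Stored prices remove it, and the remaining loss $\psi(\omega\tau)$ is minimax optimal.

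**Limitations.** Like the analysis of Chen et al., ours ignores regression noise, proxy-to-target transfer and KL regularization. We report no experiments. PricedReuse needs an upper bound on the spread. Theorem 5 concerns methods that inherit a mix and its prices. A method that stores every column can solve this noiseless problem exactly, and side information about the domains may also help. The constants in Theorem 3 do not match.

**Future work.** It remains open whether Theorem 5(b) extends to $K=o(m)$. It would also be useful to know how accurately prices must be estimated for PricedReuse to help in practice.

## A Proofs for Section 3

### A.1 Definitions and Lemmas

The function $L$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. We use three further elementary facts.

**Transport.** We have $\mathrm{TV}(q,q')=1-\sum_j\min\{q_j,q'_j\}$. Also, $q-q'$ equals $\mathrm{TV}(q,q')$ times a difference of two probability vectors, supported within the supports of $q$ and $q'$ respectively. Hence, for any seminorm,
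$$\|z(q)-z(q')\|\le\mathrm{TV}(q,q')\max_{q_j>0,\ q'_{j'}>0}\|a_j-a_{j'}\|. \tag{3}$$

**Optimality.** If $p$ is optimal on $\mathcal D$, then for $j\in\mathcal D$,
$$p_j>0\ \Rightarrow\ g_j\le\nu,\qquad\qquad p_j<u_j\ \Rightarrow\ g_j\ge\nu. \tag{4}$$
The first implication is the definition of $\nu$. If the second failed, moving a little weight to $j$ from a used domain of price $\nu$ would lower $L$. Conversely, by convexity, a feasible mix is optimal if its own prices satisfy (4).

**Two-task instances.** Fix $\theta\in(0,1)$. A domain of *type* $(\ell,h)$ has the column
$$\big(\log(2\theta)+\ell+(1-\theta)h,\ \ \log(2-2\theta)+\ell-\theta h\big).$$
A mix whose average type is $(\bar\ell,\bar h)$ has
$$L=\bar\ell+\phi_\theta(\bar h).$$
At this mix, domain $j$ has price $\ell_j+\phi_\theta'(\bar h)h_j$, up to an additive constant depending only on $\theta$ and $\bar h$. Moreover, $\operatorname{osc}(a_j-a_{j'})=|h_j-h_{j'}|$. Caps are $1$ unless stated otherwise.

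**Lemma 1.** *We have $\phi_\theta(0)=\phi_\theta'(0)=0$, $|\phi_\theta'|<1$ and $0\le\phi_\theta''\le\frac14$. The function $\Psi$ is nondecreasing in both arguments, and $\Psi(s,b)\le\min\{\psi(s),sb/4\}$. The function $\psi$ is convex, has the closed form given in §3.1, and satisfies $\psi(s)\le s^2/8$. For $s,b>0$, the maximum defining $\Psi$ is attained at some $\theta\in(0,1)$.*

*Proof.* With $\sigma=\theta e^s/(1-\theta+\theta e^s)$, we have $\phi_\theta'=\sigma-\theta$ and $\phi_\theta''=\sigma(1-\sigma)$. This gives the first claims, and $0\le\phi_\theta'(s)\le s/4$ for $s\ge0$. The monotonicity and the upper bounds follow from
$$\phi_\theta(s)-\phi_\theta((s-b)_+)=\int_0^b\phi_\theta'((s-r)_+)\,dr .$$
For $s,b>0$, this expression vanishes at $\theta\in\{0,1\}$ and is positive in between. The function $\psi=\max_\theta\phi_\theta$ is a maximum of convex functions. Finally, $\phi_\theta(s)$ is concave in $\theta$ and is stationary when $1+\theta(e^s-1)=(e^s-1)/s$. Substitution gives the closed form. ∎

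For $\zeta,x\in\mathbb R^n$, define the remainder
$$Q_\zeta(x)=L(\zeta+x)-L(\zeta)-\langle\pi(\zeta),x\rangle\ge0 .$$

**Lemma 2 (Difference of remainders).** *If $\operatorname{osc}(x)\le s$ and $\operatorname{osc}(v)\le b$, then*
$$Q_\zeta(x)-Q_\zeta(x-v)\le\Psi(s,b).$$
*In particular, $Q_\zeta(x)\le\psi(s)$.*

*Proof.* Let $I$ be a random task with law $\pi(\zeta)$, so that $Q_\zeta(x)=\log\mathbb Ee^{x_I}-\mathbb Ex_I$. Adding a constant to all coordinates of $x$ changes neither remainder. We may therefore assume $x\in[0,s]^n$. If $s=0$, the left side is at most $0$, so let $s>0$.

Draw $\xi\in\{0,1\}$ with
$$\Pr(\xi=1\mid I)=\frac{e^{x_I}-1}{e^s-1},$$
and let $\theta=\Pr(\xi=1)$. Then $\mathbb E[e^{s\xi}\mid I]=e^{x_I}$. Write $\mathbb E[v_I\mid\xi]=c+d\xi$, taking $d=0$ if $\xi$ is constant. Both conditional means lie in the range of $v$, so $|d|\le b$. Jensen's inequality, conditional on $\xi$, gives
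$$\mathbb Ee^{x_I-v_I}=\mathbb Ee^{s\xi-v_I}\ge e^{-c}\,\mathbb Ee^{(s-d)\xi}.$$
Since $\mathbb Ev_I=c+d\theta$,
$$Q_\zeta(x)-Q_\zeta(x-v)=\log\mathbb Ee^{x_I}-\log\mathbb Ee^{x_I-v_I}-\mathbb Ev_I\le\phi_\theta(s)-\phi_\theta(s-d).$$
The function $\phi_\theta$ is nonnegative, and it is nondecreasing on $[0,\infty)$. As $s-d\ge s-b$, it follows that $\phi_\theta(s-d)\ge\phi_\theta((s-b)_+)$. The last claim is the case $v=x$. ∎

### A.2 Proof for Theorem 1 and Corollary 1

**Theorem 1.** Put $x=z(q^\circ)-\zeta$, so that $z(q^\star)-\zeta=x-V$. By Lemma 2,
$$L(q^\circ)-L(q^\star)=\langle\pi(\zeta),V\rangle+Q_\zeta(x)-Q_\zeta(x-V)\le\langle\pi(\zeta),V\rangle+\Psi(\operatorname{osc}(x),b).$$

If $\rho^\star\le\bar\rho$, then $q^\circ$ is feasible for the reuse problem. Hence $L(\hat q)\le L(q^\circ)$.

Suppose instead that $\rho^\star>\bar\rho$. The reuse problem is feasible, so the caps on $\mathcal D_{\rm comp}$ sum to at least $1-\bar\rho$. Starting from $q^\circ$, replace $\rho^\star\tilde p$ by $\bar\rho\tilde p$, and distribute the released weight over $\mathcal D_{\rm comp}$ within its caps. The result is feasible for the reuse problem and lies at total variation distance $\rho^\star-\bar\rho$ from $q^\circ$. By (3), $L(\hat q)\le L(q^\circ)+B(\rho^\star-\bar\rho)$. ∎

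**Corollary 1.** By Cauchy–Schwarz, $\|V\|_\infty\le a_{\max}\Delta$, and so $b\le2a_{\max}\Delta$. Taking $\zeta=z(q^\circ)$ gives (a). Taking $\zeta=z(q^\star)$ gives the inequality in (b).

For (c), let $g^\star$ and $\nu^\star$ be the prices and threshold of $q^\star$. The mixes $q^\circ$ and $q^\star$ have equal total weight on $\mathcal D_{\rm fix}$ and agree elsewhere. Therefore
$$P=\sum_{j\in\mathcal D_{\rm fix}}(g_j^\star-\nu^\star)(q_j^\circ-q_j^\star).$$
By (4), the first factor vanishes when $0<q_j^\star<u_j$. By hypothesis, the second vanishes otherwise. So $P=0$.

For equality in (b), choose $\theta$ with $\phi_\theta(b)=\psi(b)$. Freeze two domains $X=(0,0)$ and $Y=(2P,2b)$, with $\tilde p$ concentrated on $Y$. Let $\mathcal D_{\rm comp}$ consist of $W=(-1,0)$ with cap $\frac12$. The optimum is $\frac12X+\frac12W$, with value $-\frac12$. Reuse minimizes the increasing function $-(1-\rho)+2P\rho+\phi_\theta(2b\rho)$ over $\rho\in[\frac12,1]$. Its gap is therefore $P+\psi(b)$. The quantities $\langle\pi(q^\star),V\rangle$ and $\operatorname{osc}(V)$ equal the prescribed $P$ and $b$. ∎

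**The last term of Theorem 1 is needed.** Take one task. Freeze two domains with column $0$, caps $1$ and $\varepsilon/2$, and ratios $\tilde p=(1-\varepsilon,\varepsilon)$. Let $\mathcal D_{\rm comp}$ be one domain with column $B$ and cap $1$. Then $q^\star=(1,0,0)$ is optimal, with $V=0$, $\Delta=\sqrt2\,\varepsilon$ and $\rho^\star=1$. However, $\bar\rho=\frac12$, so $G(\hat q)=B/2$.

### A.3 Proof for Theorem 2

**Upper bound.** Apply Theorem 1 with $\zeta=z(p)$. The mixes $p$ and $q^\circ$ overlap in weight at least $\min\{\rho_0,\rho^\star\}=1-\tau$. By (3), $\operatorname{osc}(z(q^\circ)-z(p))\le\omega\tau$.

For $j\in\mathcal D_{\rm fix}$, condition (4) gives
$$(\nu-g_j)q_j^\star\le(\nu-g_j)p_j .$$
Indeed, $g_j<\nu$ forces $p_j=u_j\ge q_j^\star$, and $g_j>\nu$ forces $p_j=0$. Therefore
$$\langle\pi(p),V\rangle=\sum_{j\in\mathcal D_{\rm fix}}(\nu-g_j)(q_j^\star-\rho^\star\tilde p_j)\le(\rho_0-\rho^\star)\Lambda .$$
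This proves the first bound.

When domains are only added and $\mathcal D_{\rm fix}=\mathcal D$, we have $\tilde p=p$ and $\rho_0=1\le\bar\rho$. This gives (2). If $p^\star$ is also feasible on $\mathcal D$, then first-order optimality of $p$ gives $\langle\pi(p),V\rangle=\rho^\star\langle g,p-p^\star\rangle\le0$. The linear term can then be omitted.

**Equality.** Choose $\theta$ attaining $\Psi(\omega\tau,b)$, and write $\phi=\phi_\theta$. If $\Lambda>0$, choose $0<\varepsilon\le\min\{1-2\tau,\Lambda/\omega\}$. If $\Lambda=0$, set $\varepsilon=0$ and omit the domain $S$ below. Put $y=b/(1-\tau-\varepsilon)$, so that $y\le\omega$.

The old domains are $X=(0,0)$, $Y=(0,-y)$, and $S=(-\Lambda/\varepsilon,0)$ with cap $\varepsilon$. The mix $p=\varepsilon S+(1-\varepsilon)X$ minimizes both $\bar\ell$ and $\phi(\bar h)$. It is therefore optimal, and its scarcity is $\Lambda$.

Add $W=(-H,\omega)$ with cap $\tau$, where $H=2\omega+\Lambda$. The spread is $\omega$. Consider
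$$q^\star=\tau W+\varepsilon S+(1-\tau-\varepsilon)Y .$$
It has $\bar h=\omega\tau-b\ge0$, so $\phi'(\bar h)\in[0,1)$. Up to a common constant, the prices of $W$ and $S$ are at most $-\omega$, the price of $Y$ lies in $(-\omega,0]$, and the price of $X$ is $0$. Thus (4) holds and $q^\star$ is optimal. Its value is $-H\tau-\Lambda+\phi(\omega\tau-b)$, and $\operatorname{osc}(V)=b$.

Reuse with weight $w\le\tau$ on $W$ has value $-Hw-(1-w)\Lambda+\phi(\omega w)$. This decreases in $w$, so reuse chooses $w=\tau$. Its gap is
$$\Lambda\tau+\phi(\omega\tau)-\phi(\omega\tau-b)=\Lambda\tau+\Psi(\omega\tau,b).\qquad∎$$

### A.4 Proof for Theorem 3

The ratios within $\mathcal C$ never change. Hence $\mathrm{TV}(q^t,p)\le\tau$ for all $t$.

**Part (a).** The caps on $\mathcal D^0$ sum to at least $1$. So the restriction of $q^\star$ to $\mathcal C$ can be increased to a feasible mix $p'$ on $\mathcal D^0$, and $\mathrm{TV}(p',q^\star)\le\tau$. By (3) and optimality of $p$,
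$$L(q^T)\le L(p)+B\tau\le L(p')+B\tau\le L(q^\star)+2B\tau .$$

**Part (b).** Write $z^t=z(q^t)$, and set
$$e(v)=\langle\pi(z^0),v-z^0\rangle,\qquad \eta=\Omega^2\tau/4,\qquad M=\max_t|e(z^t)| .$$
The Hessian of $L$ is the covariance form of the task weights, and $|\operatorname{Cov}(x,v)|\le\operatorname{osc}(x)\operatorname{osc}(v)/4$. By (3), $\operatorname{osc}(z^t-z^0)\le\Omega\tau$. Integrating the Hessian from $z^0$ to $z^t$ gives, for every domain $j$,
$$|\langle\pi(z^t)-\pi(z^0),\,a_j-z^t\rangle|\le\eta. \tag{5}$$

The caps impose no constraint. So each original domain has $e(a_j)\ge0$, with equality if $p_j>0$.

Suppose domain $j$ is recomputed at step $t$. Optimality on the collapsed simplex gives $\langle\pi(z^t),a_j-z^t\rangle\ge0$, with equality if $q^t_j>0$. By (5), $e(a_j)\ge e(z^t)-\eta\ge-(M+\eta)$. If $q_j^t>0$, then also $|e(a_j)|\le M+\eta$.

A frozen domain of weight zero keeps weight zero. Thus any domain used by some $q^t$ had positive weight when it was last recomputed, or at time $0$ if it has not been recomputed. It therefore satisfies $|e(a_j)|\le M+\eta$. Used core domains have $e(a_j)=0$.

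Since $e$ is affine, averaging over $q^t$ gives $M\le\tau(M+\eta)$. Hence
$$M\le\frac{\tau\eta}{1-\tau},\qquad M+\eta\le\frac\eta{1-\tau}.$$
Averaging the lower bounds over $q^\star$ gives $e(z(q^\star))\ge-\tau\eta/(1-\tau)$. By Lemma 2 and convexity,
$$G(q^T)\le e(z^T)+\psi(\Omega\tau)-e(z(q^\star))\le\frac{2\tau\eta}{1-\tau}+\frac{\Omega^2\tau^2}8\le\frac58\cdot\frac{\Omega^2\tau^2}{1-\tau}.$$

**Part (c).** Take $\theta=\frac12$, so that $\phi(h)=\log\cosh(h/2)$. This function is even and strictly convex. On $[0,1]$ it satisfies $h/5\le\phi'(h)\le h/4$.

We can prescribe the weight that reuse gives to a new domain. Suppose the current mix has average type $(\ell,h)$. Choose $h'\ne h$ and $\gamma\in(0,1)$, and set $h^\dagger=(1-\gamma)h+\gamma h'$. Add a domain of type
$$\big(\ell-\phi'(h^\dagger)(h'-h),\ h'\big). \tag{6}$$
The reuse objective is strictly convex in the new weight and is stationary at $\gamma$. So the new domain receives weight exactly $\gamma$. The new average type is $\big(\ell-\phi'(h^\dagger)(h^\dagger-h),\,h^\dagger\big)$.

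Put $c=\Omega/2$ and $w=\tau/(3-2\tau)$. Start with the single core domain $X=(0,0)$. Use (6) to add a domain $W$ with $h'=c$ and weight $w$. The mix is now $(1-w)X+wW$, with average type $(\ell,h_0)$, where $h_0=cw$. One *round* consists of three updates.

1. Add $W'$ with $h'=c$ and weight $w/(1+w)$. The second coordinate of the average type becomes $h_1=2cw/(1+w)$.
2. Add $U$ with $h'=-c$ and weight $w/(1+2w)$. The second coordinate becomes $h_2=cw/(1+2w)$. The weights of $X,W,W',U$ are now proportional to $1-w,w,w,w$.
3. Remove $W$ and $W'$. The mix becomes $(1-w)X+wU$.

The weight of $X$ is always at least $(1-w)/(1+2w)=1-\tau$. By (6), the first coordinate of $U$ is $\ell+\Gamma$, where
$$\Gamma=\phi'(h_2)(c+h_1)-\phi'(h_1)(h_1-h_0)\ \ge\ c^2w\left[\frac15\cdot\frac{1+3w}{(1+w)(1+2w)}-\frac14\cdot\frac{2w(1-w)}{(1+w)^2}\right].$$
The fraction multiplying $\frac15$ is at least $\frac23$, because $(1-w)(1+4w)\ge0$. The fraction multiplying $\frac14$ is at most $\frac14$, because $(3w-1)^2\ge0$. Thus
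$$\Gamma\ge c^2w\Big(\frac2{15}-\frac1{16}\Big)>\frac{\Omega^2w}{60}.$$

The round ends at average type $(w(\ell+\Gamma),-cw)$. Since $\phi$ is even, the round can be repeated with all second coordinates negated and with the same $\Gamma$. The first coordinate of the average type follows $\ell\mapsto w(\ell+\Gamma)$, and so converges to $w\Gamma/(1-w)$. After finitely many rounds,
$$\ell\ge\frac{\Omega^2w^2}{60(1-w)}=\frac{\Omega^2\tau^2}{180(3-2\tau)(1-\tau)}\ge\frac{\Omega^2\tau^2}{540(1-\tau)} .$$
The final domain set consists of $X$ and one domain with positive first coordinate. Its optimum is $X$, with value $0$. Hence $G(q^T)\ge\ell$. ∎

## B Proofs for Section 4

### B.1 Proof for Theorem 4

**Lemma 3 (A nearby mix with no larger price).** *There is a feasible mix $q'$ on the current domain set with $\langle g,q'\rangle\le\langle g,q^\star\rangle$ and $\mathrm{TV}(q',p)\le\tau$.*

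*Proof.* Consider the feasible mixes that equal $q^\star$ outside $\mathcal C$ and have price at most $\langle g,q^\star\rangle$. They form a nonempty compact set. Let $q'$ be a member closest to $p$ in $\ell_1$.

Suppose $j,j'\in\mathcal C$ satisfy $q'_j>p_j$ and $q'_{j'}<p_{j'}$. Then $p_j<u_j$ and $p_{j'}>0$, so (4) gives $g_j\ge\nu\ge g_{j'}$. Moving a little weight from $j$ to $j'$ stays in the set and brings $q'$ closer to $p$. This is a contradiction.

Hence either $q'\le p$ throughout $\mathcal C$ or $q'\ge p$ throughout $\mathcal C$. Since $q'(\mathcal C)=q^\star(\mathcal C)$, the mixes $q'$ and $p$ overlap in weight at least $\min\{p(\mathcal C),q^\star(\mathcal C)\}=1-\tau$. ∎

**Theorem 4.** We use, in order, Lemma 2 with (3), the definition of $\check q$, Lemma 3, and convexity of $L$:
$$\begin{aligned}
L(\check q)&\le L(p)+\langle g,\check q-p\rangle+\psi\big(\omega\,\mathrm{TV}(\check q,p)\big)\\
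&\le L(p)+\langle g,q'-p\rangle+\psi\big(\omega\,\mathrm{TV}(q',p)\big)\\
&\le L(p)+\langle g,q^\star-p\rangle+\psi(\omega\tau)\\
&\le L(q^\star)+\psi(\omega\tau).
\end{aligned}$$
The mix $\check q$ is feasible for the problem in step 3. So that step returns a feasible mix that is at least as good. ∎

### B.2 Proof for Theorem 5

**A family of instances.** Let $M=m-1$ and $y=\omega\tau/(1-\tau)<\omega$. Choose $\theta$ with $\phi_\theta(\omega\tau)=\psi(\omega\tau)$, and write $\phi=\phi_\theta$.

For $h\in[-\omega,\omega]^M$, the old domains are $X=(0,0)$ and $Y_j=(0,h_j)$ for $j\le M$. The old mix is $p=X$, which is optimal because $\phi\ge0$. The added domain is $W=(-2\omega,\omega)$ with cap $\tau$. All these instances belong to $\mathcal I(m,\omega,\tau)$.

The inherited information, including the prices, does not depend on $h$. A run at $q$ depends on $h$ only through
$$x(q)=\sum_{j\le M}q_jh_j ,$$
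where $q_j$ is the weight of $Y_j$.

Suppose some $h_J\le-y$. Put weight $\tau$ on $W$, and split the rest between $X$ and $Y_J$ so that $\bar h=0$. This shows $L(q^\star)\le-2\omega\tau$. On the other hand, $|\phi'|<1$ implies that every feasible $q$ satisfies
$$L(q)=-2\omega q_W+\phi\big(\omega q_W+x(q)\big)\ge-2\omega\tau+\phi\big(\omega\tau+x(q)\big).$$
The function $\phi$ lies above its tangent at $\omega\tau$, whose slope is in $[0,1)$. Therefore
$$G(q)\ge\psi(\omega\tau)-\max\{-x(q),0\}. \tag{7}$$

**Part (a).** Run the method on $h=0$. Its queries and its output define at most $K+1\le M-1$ linear forms in $h$. Choose a nonzero $h$ on which they all vanish. Rescale it, changing its sign if necessary, so that $\min_jh_j=-\|h\|_\infty=-\omega$.

On this instance the method receives the same answers as before. It therefore returns the same mix $q$, and $x(q)=0$. By (7), its gap is at least $\psi(\omega\tau)$. Theorem 4 gives the matching upper bound with two runs.

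With $m$ runs, a method can query every domain except one in the support of $p$. It recovers the remaining column from $z(p)$ and then solves the problem exactly.

**Part (b).** We may assume $K\le M$, since otherwise the bound is negative. Set
$$\eta=\frac{\omega-y}2,\qquad \sigma=\frac{\eta}{2\sqrt{\log M}},\qquad \delta=\omega+\frac y2 .$$
Under $\mathbb P_0$, let $h$ be Gaussian with mean $\frac\omega2\mathbf 1$ and covariance $\sigma^2I$. Under $\mathbb P_J$, for $J=1,\dots,M$, lower the mean of $h_J$ by $\delta$. If the method receives answers inconsistent with the class $\mathcal I(m,\omega,\tau)$, let it stop and return $p$.

Under $\mathbb P_J$, let $E$ be the event that every coordinate of $h$ is within $\eta$ of its mean. Then
$$\mathbb P_J(E)\ge1-2Me^{-\eta^2/(2\sigma^2)}=1-2/M .$$
On $E$, we have $h_J\in[-\omega,-y]$, and all other coordinates lie in $[0,\omega]$. The instance thus belongs to the family above, and (7) gives
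$$G(q)\ge\psi(\omega\tau)-\omega q_J \tag{8}$$
for the output $q$.

Fix the random seed of the method. By Gram–Schmidt and padding, we may assume that it observes $\langle v_1,h\rangle,\dots,\langle v_K,h\rangle$. Here the $v_t$ are orthonormal, and each is determined by the earlier answers. Given the past, answer $t$ is Gaussian with variance $\sigma^2$. Its means under $\mathbb P_0$ and $\mathbb P_J$ differ by $\delta v_{t,J}$. Let $\mathrm{KL}_J$ be the divergence from the transcript law under $\mathbb P_0$ to the transcript law under $\mathbb P_J$. The chain rule gives
$$\sum_{J=1}^M\mathrm{KL}_J=\frac{\delta^2}{2\sigma^2}\,\mathbb E_0\sum_{t=1}^K\sum_{J=1}^Mv_{t,J}^2=\frac{\delta^2K}{2\sigma^2}.$$
We have $q_J\in[0,1]$ and $\sum_Jq_J\le1$. Pinsker's inequality and concavity of the square root then yield
$$\frac1M\sum_J\mathbb E_Jq_J\le\frac1M+\sqrt{\frac{\delta^2K}{4\sigma^2M}}=\frac1M+\frac{2-\tau}{1-2\tau}\sqrt{\frac{K\log M}{M}} .$$

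Now multiply (8) by the indicator of $E$, and average over $h$, $J$ and the seed. Since gaps are nonnegative, the worst-case expected gap is at least
$$\Big(1-\frac2M\Big)\psi(\omega\tau)-\frac\omega M-\frac{2\omega}{1-2\tau}\sqrt{\frac{K\log M}M}.$$
The claim follows from $\psi(\omega\tau)\le\omega/2$ and $1/M\le\sqrt{K\log M/M}$.

**Part (c).** Take one task, so that the spread is zero and $L(q)=z(q)$. Let $\beta=B/2$. Give each of the $m$ old domains cap $1/m$. The uniform mix $p$ is then the only feasible old mix. The old columns form a vector $a\in[-\beta,\beta]^m$ with $\sum_ja_j=0$. The added domain has column $-\beta$ and cap $\tau$. Without prices, the inherited information does not depend on $a$.

Run the method on $a=0$. Consider the vectors $a\in[-\beta,\beta]^m$ that are orthogonal to $\mathbf 1$ and to the old-domain parts of all queries and of the output. They form a centrally symmetric polytope cut out of the cube by at most $K+2$ equations. A vertex of this polytope has at least $m-K-2\ge2\tau m$ coordinates equal to $\pm\beta$. After negating it if necessary, at least $\tau m$ coordinates equal $+\beta$.

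On this instance the method returns the same mix as before, whose value is at least $-\beta\tau$. Starting from $p$, we can instead move weight $\tau$ from the domains with column $+\beta$ to the new domain. This gives a feasible mix of value $-2\beta\tau$. The gap is therefore at least $\beta\tau=B\tau/2$. ∎
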